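# A Short Proof of a Partial Capacity Result for Strongly Less Noisy Cooperative Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-alphabet broadcast channel with a conference link of capacity $C_{12}$ from the stronger user to the weaker. Steinberg showed that if the channel is strongly less noisy with parameter $\eta<1$, then decode and forward (D&F) is optimal whenever the rate of the weaker user is at least $C_{12}/(1-\eta)$. We give a short, self-contained proof of this theorem. The converse rests on a single telescoping sum, which bounds the rate of the stronger user directly. It needs neither Csiszár's sum identity nor an argument for the equivalence of two descriptions of a rate region. Changing one line gives the version with a nonlinear domination condition, for finite alphabets without input constraints.

**Index Terms:** Conference links, cooperative broadcast channels, decode and forward, less noisy channels, weak converse.

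## I. Introduction

An order between the receivers of a broadcast channel (BC) serves two purposes. It allows the stronger receiver to decode the message of the weaker one, and it allows a converse to trade the observations of one receiver for those of the other. Without cooperation, this leads to the optimality of superposition coding [1] for degraded, less noisy (LN) and more capable (MC) channels [2]–[4].

A conference link can upset the order, since the weaker user now receives information from two sources. For physically degraded channels the order survives, and superposition coding with D&F is optimal [5], [6]. Steinberg [7] went beyond this class by measuring the advantage of the stronger user with a coefficient $\eta$. His main theorem states that, for a strongly LN channel, D&F achieves all of the capacity region that lies in the half-plane $R_2\ge C_{12}/(1-\eta)$.

The converse in [7] has two stages. The first invokes the converse for MC channels. Its auxiliary variable contains the past of one output and the future of the other, and is handled by Csiszár's sum identity. This bounds $R_2$ and $R_1+R_2$, but not $R_1$. The second stage erases the auxiliary variable with a suitably tuned probability, in order to show that this region agrees with the D&F region in the half-plane. Le Gouic, Steinberg and Wigger [8] enlarge the range of optimality for channels whose bounds have a suitable parametric form, but they take their outer bound from [7]. The outer bound of Farsani and Yu [9] for general conferencing decoders also relies on the sum identity.

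This work replaces both stages by one step. We expand the output entropy of the stronger user by the chain rule. Each time a letter enters the conditioning, we exchange it at once for the corresponding letter of the weaker user. The LN property says precisely that this exchange cannot decrease the remaining entropy. The result is a bound on $R_1$ in exactly the form that D&F achieves.

The closest earlier argument is that of Wang and Nair [10], who avoided the sum identity for LN channels without cooperation. Our auxiliary variable is the one they use, and the inequality in Lemma 1 below can be obtained by summing part 2 of their Lemma 1 over time. The proofs differ. For each time $i$, they pass through a separate chain of hybrid sequences that mix the two output histories, making $n(n-1)/2$ exchanges in all. We apply the LN property to the whole remaining output block. Each letter is then exchanged once, no hybrid sequences appear, and the double argument becomes one displayed line. Exchanging one coordinate at a time is also familiar from proofs that the LN order is preserved under products; see, e.g., [11]. The coding scheme is standard [1], [5], [12], and the idea that the strong LN property makes the sum-rate bound inactive is due to [7].

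Section II defines the channel orders and states the lemma. Section III states the theorem, and Section IV its nonlinear version. All proofs are in Section V. Apart from Fano's inequality and basic identities of information measures, they use only Markov's inequality, the law of large numbers and Carathéodory's theorem.

## II. Strong Degradedness Relations

Let $W(y,z|x)$ be a memoryless BC. User 1 observes $Y$ and user 2 observes $Z$. These are $Y_1$ and $Y_2$ in [7]; here subscripts on the outputs denote time. As in the proof in [7], the alphabets are finite and the input is unconstrained. Auxiliary variables take finitely many values, and logarithms are to base 2. We write $Y_i^n=(Y_i,\dots,Y_n)$ and $Y^n=Y_1^n$, and regard $Y_{n+1}^n$ and $Z^0$ as empty. Put $C_2=\max_{P_X}I(X;Z)$.

**Definition 1** ([2], [7]). Let $0<\eta\le1$. The channel is *$\eta$-LN* if

$$
I(U;Z)\le \eta\, I(U;Y) \tag{1}
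$$

under every law of the form $P_{UX}W$. It is *LN* if (1) holds with $\eta=1$, and *strongly LN* if (1) holds with some $\eta<1$.

Every $\eta$-LN channel is LN. When $C_2>0$, an LN channel has a least admissible $\eta$, which is denoted by $\eta_{\rm ln}$.

The next statement is the chain rule for $H(Y^n|M)$, with the past of $Y$ replaced by the past of $Z$.

**Lemma 1.** *Let the channel be LN, and let $(M,X^n,Y^n,Z^n)$ have the law $P(m,x^n)\prod_{i=1}^nW(y_i,z_i|x_i)$. Put $U_i=(M,Z^{i-1})$. Then*

$$
H(Y^n|M)\le\sum_{i=1}^n H(Y_i|U_i). \tag{2}
$$

The proof is in Section V-A.

## III. Cooperative BC

The messages $M_1$ and $M_2$ are independent and uniform on $[1:\nu_1]$ and $[1:\nu_2]$.

**Definition 2.** In a code of length $n$, the input $X^n$ is a function of $(M_1,M_2)$. From $Y^n$, user 1 computes an estimate of $M_1$ and a conference message $L$, which takes at most $2^{nC_{12}}$ values. User 2 estimates $M_2$ from $(Z^n,L)$.

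A nonnegative pair $(R_1,R_2)$ is *achievable* if, for all $\delta,\epsilon>0$ and all large $n$, some code with $\nu_k=\lceil2^{n(R_k-\delta)}\rceil$, $k=1,2$, has average error probability at most $\epsilon$. The set of achievable pairs is the capacity region $\mathcal C(C_{12})$.

For a law $P_{UX}W$, consider the inequalities

$$
R_1\le I(X;Y|U), \tag{3a}
$$

$$
R_2\le I(U;Z)+C_{12}, \tag{3b}
$$

$$
R_1+R_2\le I(X;Y). \tag{3c}
$$

The D&F region $\mathcal R_i(C_{12})$ consists of the nonnegative pairs that satisfy all three for some $P_{UX}$. Let $\mathcal R_o(C_{12})$ be defined in the same way, with (3c) omitted.

**Theorem 1** (Steinberg [7, Theorem 1]). *Let the channel be $\eta$-LN with $0<\eta<1$. Then $\mathcal C(C_{12})$, $\mathcal R_i(C_{12})$ and $\mathcal R_o(C_{12})$ coincide in the half-plane*

$$
R_2\ge\frac{C_{12}}{1-\eta}. \tag{4}
$$

*Moreover, for every $P_{UX}$, the inequalities (3a), (3b) and (4) imply (3c).*

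The proof is in Section V-B. Two comments are in order.

1. The statement in [7] is the case $\eta=\eta_{\rm ln}$. It also assumes $C_2>0$ and $C_{12}\le\frac{1-\eta}{\eta}C_2$. The proof needs neither assumption. The second is equivalent to $C_{12}/(1-\eta)\le C_2+C_{12}$, which says that the half-plane (4) meets $\mathcal R_o(C_{12})$.
2. The converse uses only the ordinary LN property and the bound $H(L)\le nC_{12}$. It shows that $\mathcal C(C_{12})\subseteq\mathcal R_o(C_{12})$ at all rates. The coefficient $\eta$ enters the proof only in line (7) below.

**Example 1** (Binary erasure channels). Let the marginal channels have erasure probabilities $p_1<p_2<1$, with any joint law of the erasures. Then

$$
I(U;Y)=(1-p_1)I(U;X),\qquad I(U;Z)=(1-p_2)I(U;X),
$$

so $\eta_{\rm ln}=(1-p_2)/(1-p_1)$, as noted in [7]. Also $I(X;Y|U)=(1-p_1)H(X|U)$. The sum $H(X|U)+I(U;X)$ is at most 1, and every split of 1 is attained with $X$ uniform and $U$ an erased copy of $X$. Hence, for $R_2\ge(1-p_1)C_{12}/(p_2-p_1)$, a nonnegative pair is achievable if and only if

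$$
\frac{R_1}{1-p_1}+\frac{R_2-C_{12}}{1-p_2}\le1 .
$$

## IV. Nonlinear Degradedness Conditions

The linear relation (1) can be replaced by a lower bound on the gap between the two users.

**Theorem 2.** *Let $G_0:[0,C_2]\to[0,\infty)$ be nondecreasing, and suppose that*

$$
I(U;Y)\ge I(U;Z)+G_0\big(I(U;Z)\big) \tag{5}
$$

*under every law $P_{UX}W$. Let $t\in[0,C_2]$ satisfy $G_0(t)\ge C_{12}$. Then the conclusions of Theorem 1 hold with (4) replaced by $R_2\ge t+C_{12}$.*

The choice $t=G_0^{-1}(C_{12})$, for strictly increasing $G_0$, gives [7, Theorem 4] for finite alphabets without input constraints. The proof is in Section V-C.

## V. Proofs

### A. Proof of Lemma 1

Since the channel is memoryless, $(U_i,Y_{i+1}^n)-X_i-(Y_i,Z_i)$ is a Markov chain. Thus, given $U_i=u$, the variable $Y_{i+1}^n$ is an admissible auxiliary variable in Definition 1 for the $i$th channel use. Averaging over $u$ gives

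$$
I(Y_{i+1}^n;Y_i|U_i)\ge I(Y_{i+1}^n;Z_i|U_i).
$$

This is the inequality in the following line:

$$
H(Y_i^n|U_i)-H(Y_i|U_i)=H(Y_{i+1}^n|U_i,Y_i)\le H(Y_{i+1}^n|U_i,Z_i)=H(Y_{i+1}^n|U_{i+1}). \tag{6}
$$

Summing (6) over $i=1,\dots,n$ telescopes to (2). $\square$

### B. Proof of Theorem 1

Fix any $P_{UX}$. By (4), (3b) and (1), in this order,

$$
\eta R_2\le R_2-C_{12}\le I(U;Z)\le\eta\,I(U;Y). \tag{7}
$$

Therefore

$$
R_2\le I(U;Y). \tag{8}
$$

Adding (8) to (3a) gives (3c), because $I(U;Y)+I(X;Y|U)=I(X;Y)$. This proves the last assertion of the theorem, and shows that $\mathcal R_i(C_{12})$ and $\mathcal R_o(C_{12})$ coincide under (4). It remains to show that (3a), (3b) and (8) suffice for achievability, and that every achievable pair lies in $\mathcal R_o(C_{12})$.

#### 1) Direct Part

Fix $P_{UX}$, a pair that satisfies (3a), (3b) and (8), and $\delta>0$. We use Shannon's threshold test [13]. For a single-letter triple $(A,B,S)$ with $I=I(A;B|S)$, a candidate $a^n$ *passes* against $(b^n,s^n)$ if

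$$
\prod_{i=1}^n\frac{P(b_i|a_i,s_i)}{P(b_i|s_i)}>2^{n(I-\delta/2)} .
$$

The true candidate, for which the triples are i.i.d. copies of $(A,B,S)$, passes with probability tending to 1 by the law of large numbers. A false candidate is drawn from $\prod_i P_{A|S}(\cdot|s_i)$, independently of $b^n$ given $s^n$. Its product has mean 1, so by Markov's inequality it passes with probability at most $2^{-n(I-\delta/2)}$. Hence a search for the unique passing candidate succeeds with probability tending to 1, provided there are at most $2\cdot2^{n(I-\delta)}$ false candidates.

*Code construction.* Let $\nu_k=\lceil2^{n(R_k-\delta)}\rceil$. Draw words $u^n(m_2)$ independently from $P_U^n$. Given these, draw words $x^n(m_1,m_2)$ independently from $\prod_iP_{X|U}(\cdot|u_i(m_2))$. Split $[1:\nu_2]$ into $N=\lfloor2^{nC_{12}}\rfloor$ bins, each of size at most $\lceil\nu_2/N\rceil$.

*Encoding.* The transmitter sends $x^n(M_1,M_2)$.

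*Decoding.* There are three searches.

1. User 1 finds $M_2$ among the words $u^n(\cdot)$ by the test for $I(U;Y)$, and sends its bin index over the link. The number of false candidates is $\nu_2-1\le2^{n(R_2-\delta)}$.
2. User 1 finds $M_1$ among the words $x^n(\cdot,M_2)$ by the test for $I(X;Y|U)$. The number of false candidates is $\nu_1-1\le2^{n(R_1-\delta)}$.
3. User 2 finds $M_2$ within its bin by the test for $I(U;Z)$. The number of false candidates is at most $(\nu_2-1)/N\le2\cdot2^{n(R_2-C_{12}-\delta)}$.

These numbers are small enough by (8), (3a) and (3b), respectively. An error can occur only if one of the three searches fails when run with the correct results of the earlier ones. By the union bound, the error probability averaged over codebooks tends to 0, and some codebook does at least as well as the average.

#### 2) Converse Part

Let $(R_1,R_2)$ be achievable. Take a code as in Definition 2, with $\epsilon<1$, and put

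$$
r_k=(1-\epsilon)(R_k-\delta)-1/n,\qquad U_i=(M_2,Z^{i-1}).
$$

Fano's inequality, the independence of the messages and Lemma 1 give

$$
\begin{aligned}
nr_1\le I(M_1;Y^n|M_2)&=H(Y^n|M_2)-\sum_{i=1}^nH(Y_i|X_i)\\
&\le\sum_{i=1}^n\big[H(Y_i|U_i)-H(Y_i|X_i)\big]=\sum_{i=1}^nI(X_i;Y_i|U_i),
\end{aligned} \tag{9}
$$

where the last equality uses the Markov chain $U_i-X_i-Y_i$. Fano's inequality and the chain rule give

$$
nr_2\le I(M_2;Z^n,L)\le I(M_2;Z^n)+H(L)\le\sum_{i=1}^nI(U_i;Z_i)+nC_{12}. \tag{10}
$$

Let $T$ be uniform on $[1:n]$ and independent of everything else. Set $U=(T,U_T)$ and $(X,Y,Z)=(X_T,Y_T,Z_T)$. These variables have a law of the form $P_{UX}W$, and (9) and (10) yield

$$
r_1\le I(X;Y|U),\qquad r_2\le I(U;Z)+C_{12}. \tag{11}
$$

To pass to the limit, we recall why the set of pairs $\big(I(X;Y|U),I(U;Z)\big)$ is compact. As $P_{UX}$ varies, the vectors $\big(P_X,I(X;Y|U),I(X;Z|U)\big)$ fill the convex hull of the compact set of vectors $\big(P_X,I(X;Y),I(X;Z)\big)$. This hull is compact by Carathéodory's theorem, and $I(U;Z)=I(X;Z)-I(X;Z|U)$ is a continuous function on it.

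Now let $\delta,\epsilon\to0$ and $n\to\infty$, so that $r_k\to R_k$. Along a subsequence, the right-hand sides of (11) converge to values attained by a single $P_{UX}$. For this law, (3a) and (3b) hold. Hence $(R_1,R_2)\in\mathcal R_o(C_{12})$. $\square$

### C. Proof of Theorem 2

Since $G_0\ge0$, the channel is LN, and the converse above applies. If $R_2\ge t+C_{12}$, then (3b) gives $I(U;Z)\ge t$. By (5) and (3b),

$$
I(U;Y)\ge I(U;Z)+G_0(t)\ge I(U;Z)+C_{12}\ge R_2 .
$$

This is (8). The rest of Section V-B uses the half-plane condition only through (8), and so applies unchanged. $\square$
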